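# Irreducible problems in multi-step learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-step learner replaces a hard task by a sequence of easier ones, each using the representation built by its predecessors. Fraser (2016) gave statistical models in which this pays off and asked when a learning problem should be factored in this way. We study which problems can be factored into easier steps at all. We allow arbitrary binary intermediate tasks and measure each by its sample complexity given the earlier ones. Our main result is that irreducible problems exist in every dimension and include familiar classes: any finite sequence of tasks ending in the linear classifiers on $\mathbb R^n$ contains a step of VC dimension at least $n$. This follows from a Ramsey-theoretic lower bound for all smoothly parametrized classifiers. It also separates ReLU networks, which factor into steps of dimension $n$ whatever their size, from tanh networks, which do not. The answer changes if the intermediate tasks may depend on the distribution of unlabeled data. For a known non-atomic marginal, every class of VC dimension $d$ factors into $O(d)$ steps, each as easy to learn as a threshold. Finally, on a domain of $N$ points and without knowledge of the marginal, reducing dimension $d$ to dimension $d'\le d/3$ takes $\Theta((d/d')\log N)$ steps in the worst case.

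## 1 Introduction

In the PAC model of Valiant (1984), the number of labeled examples needed to learn a concept class is governed by its VC dimension (Blumer et al., 1989). That model treats learning as a single act, whereas a hard task is often approached through intermediate ones. This has been formalized as hierarchical concept learning (Rivest and Sloan, 1994) and more recently as learning with a chain of thought (Wies et al., 2023; Malach, 2024; Joshi et al., 2025; Hanneke et al., 2026). These works bound the cost of learning once a decomposition is given, or derive a decomposition from a circuit or program on a discrete domain.

Fraser (2016) studied multi-step learning in joint statistical models. She assumed a representation $t(x)$ which lowers the complexity of the concept class, and used a notion of uniform shattering to compare minimax risks with and without access to $t$. In her manifold example $t$ is determined by the marginal on $X$. In her invariance example it is determined by a group action. The existence of a suitable $t$ is a hypothesis of the framework.

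In this paper we ask when there is a representation which both simplifies the problem and can itself be learned in simple steps. Axis-parallel boxes in $\mathbb R^n$ have one: their VC dimension is $2n$, but they can be learned one face at a time, in steps of dimension one. Can every problem be broken up like this, given enough steps and free choice of the intermediate tasks? This is a learning-theoretic analogue of Hilbert's thirteenth problem on superpositions of functions of few variables. We obtain three answers.

1. **If the tasks are chosen independently of the marginal, no.** An $r$-parameter family of decision boundaries, under a nondegeneracy condition, forces a step of dimension $r$ (Theorem 3 and Corollary 6). This holds for any finite number of steps and requires no regularity of the intermediate tasks.
2. **If the tasks may be adapted to a known non-atomic marginal, yes.** For a class of VC dimension $d$, $48d+1$ steps suffice, each having risk at most $1/(m+1)$ from $m$ examples (Theorem 7).
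3. **On finite domains there is a trade-off.** Without the marginal, the number of steps times their dimension must in the worst case be of order $d\log N$, provided that dimension is at most $d/3$ (Theorem 8). This is the cost of spelling out the name of the concept.

The first two results identify a role for the unsupervised step of semi-supervised learning. Knowing the marginal can be what makes a decomposition into easy steps possible.

The closest impossibility results we know restrict the steps much further. Classes of VC dimension one have sign rank at most three (Alon et al., 2016). Bounded Boolean combinations of them therefore have large monochromatic rectangles (Alon et al., 2005), which rules out projective planes. That argument stops at dimension one. In communication complexity, Chattopadhyay et al. (2019) proved a hierarchy among integer inner product oracles, and Fang et al. (2024) proved one among problems of constant randomized cost. Our steps are limited only by their VC dimension, and they may be partial concept classes in the sense of Alon et al. (2021). Using Ramsey theory to homogenize an arbitrary object is a method we share with Fang et al. (2024) and Alon et al. (2019). Theorem 7 combines the covers of Benedek and Itai (1991) with a digit encoding in the spirit of Kolmogorov (1957). The counting in Theorem 8 is related to the enumeration of VC classes in Alon et al. (2016).

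## 2 Setup

Let $\mathcal C=\{f_\theta:\theta\in\Theta\}$ be a class of measurable functions $X\to\{0,1\}$. A parameter $\theta$ and a marginal $\mu$ determine a noise-free joint distribution on $X\times\{0,1\}$. We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2.

**Definition 1.** *A **factorization** of $\mathcal C$ of length $k$ assigns to each $\theta$ a measurable map*
$$t_\theta=(t^1_\theta,\dots,t^k_\theta):X\to\{0,1\}^k\qquad\text{with } t^k_\theta=f_\theta .$$
*Write $t^{<j}_\theta$ for its first $j-1$ coordinates. **Step $j$** is the problem of predicting $t^j_\theta(x)$ from $(x,t^{<j}_\theta(x))$.*

*Step $j$ **shatters** a finite set $S\subset X$ if there is a family of parameters whose maps $t^{<j}_\theta$ all agree on $S$ and whose functions $t^j_\theta$ realize every labeling of $S$. The **dimension** $d_j$ of step $j$ is the supremum of the sizes of such sets.*

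*The **factorization dimension** $\operatorname{fdim}(\mathcal C)$ is the least value of $\max_j d_j$ over factorizations of finite length. We call $\mathcal C$ **irreducible** if $\operatorname{fdim}(\mathcal C)$ equals its VC dimension.*

The number $d_j$ is the VC dimension of a partial concept class on $X\times\{0,1\}^{j-1}$, so it characterizes distribution-free learning of step $j$ (Alon et al., 2021). It is at most the VC dimension of any hypothesis class able to express $t^j_\theta(x)$ in terms of $(x,t^{<j}_\theta(x))$. Lower bounds on $d_j$ therefore apply to Boolean combinations, to decision trees, to layered networks of binary units, and to chains of thought with a separate hypothesis for each token.

**Remark 2** (Generality of the steps). *The map $\theta\mapsto t_\theta$ is arbitrary. One could also attach several representations to one concept, depending for instance on a hidden group action. Keeping just one of them cannot increase any $d_j$, so our lower bounds cover this case. Some limit on precision is needed, since a single exact real label could encode $\theta$.*

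### 2.1 What a factorization can achieve

Suppose $\mathcal C$ has VC dimension $d$. Applying the lemma of Sauer (1972) step by step, the maps $t_\theta$ have at most $\prod_j(d+1)^{d_j}$ restrictions to a set of $d$ points. Hence
$$\sum_j d_j\ \ge\ \frac{d}{\log(d+1)}. \tag{1}$$
A factorization thus cannot lower the total complexity by much. Its use is to divide that complexity into small portions.

We will often use *constant steps*, in which $t^j_\theta(x)$ is one bit of information about $\theta$ that does not depend on $x$. Such a step has dimension at most one.

### 2.2 Learning rates

Fix a factorization $t$ and a marginal $\mu$, both known to the learner. In step $j$ an algorithm $A$ receives a sample $\bar z$ of $m$ triples $(x_i,t^{<j}_\theta(x_i),t^j_\theta(x_i))$, with the $x_i$ drawn iid from $\mu$. It is tested on a fresh $x\sim\mu$. The minimax risk of the step is
$$\rho_j(t,\mu,m)=\inf_A\sup_\theta\ \Pr\big[A(\bar z)(x,t^{<j}_\theta(x))\ne t^j_\theta(x)\big].$$
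We measure the hardest step by
$$\operatorname{cost}(t,\mu)=\max_j\ \sup_{m\ge1}\ (m+1)\,\rho_j(t,\mu,m).$$
Following Fraser (2016), we compare two orders of optimization:
$$R_k=\inf_t\sup_\mu\ \operatorname{cost}(t,\mu),\qquad Q_k=\sup_\mu\inf_t\ \operatorname{cost}(t,\mu). \tag{2}$$
Here $t$ ranges over factorizations of length at most $k$ and $\mu$ over non-atomic marginals. In $R_k$ the intermediate tasks are fixed before the marginal. In $Q_k$ they are chosen with oracle knowledge of it. Always $Q_k\le R_k$.

## 3 Main Results

### 3.1 Smooth families do not factor

**Theorem 3.** *Let $\Theta\subset\mathbb R^W$ and $X\subset\mathbb R^n$ be open, let $F:\Theta\times X\to\mathbb R$ be continuously differentiable, and put $f_\theta(x)=\mathbf 1[F(\theta,x)\ge0]$. Let $1\le r\le s$. Suppose $\theta_0\in\Theta$ and $x_1,\dots,x_s\in X$ satisfy:*

1. *$F(\theta_0,x_i)=0$ and $\nabla_xF(\theta_0,x_i)\neq0$ for all $i$;*
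2. *any $r$ of the vectors $\ell_i=\nabla_\theta F(\theta_0,x_i)$ are linearly independent.*

*Then every factorization of $\mathcal C$ satisfies*
$$\max_j d_j\ge r\qquad\text{or}\qquad\sum_j d_j\ge s. \tag{3}$$
*Moreover, if $s>k(r-1)$ then $R_k\ge(r-1)/6$.*

**Remark 4.** *The alternative (3) is exact: Section 4 gives a class for which it is the only constraint. The proof uses only that $t_\theta$ takes values in a fixed finite set, so the bound on $R_k$ also holds for intermediate labels in any finite alphabet.*

The idea is that near each $x_i$, some step is the first to distinguish the two sides of the decision boundary. If the same step does so for $r$ values of $i$, it should shatter $r$ points. The difficulty is that moving the boundary near one point may change the intermediate labels arbitrarily at the others. The following lemma finds moves with no such side effects. Its backward selection follows the pattern of the cube lemma of Shelah (1988).

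**Lemma 5.** *Let $V\subset\mathbb R^W$ be finite with $0\in V$, and let $s,q$ be positive integers. There are a finite set $Z\subset\mathbb R^W$ and an integer $L$ with the following property. For every $\chi:Z\times\{0,\dots,L\}\to[q]$ there are $z_0\in Z$ and $w_1,\dots,w_s\in[L]$ such that the points*
$$z(v)=z_0+\sum_{i=1}^s w_iv_i,\qquad v=(v_1,\dots,v_s)\in V^s,$$
*lie in $Z$ and satisfy*
$$\chi(z(v),0)=\chi(z_0,0),\qquad\text{and}\qquad \chi(z(v),w_i)=\chi(z_0,w_i)\ \text{ whenever } v_i=0. \tag{4}$$

*Proof.* We use Gallai's theorem in the following form. For every number of colors there are a finite $\Lambda\subset\mathbb R^W$ and an integer $L'$ such that every coloring of $\Lambda$ has a monochromatic subset $z+wV$ with $w\in[L']$. This follows from the theorem of Hales and Jewett (1963): for large $L'$, color each word in $V^{L'}$ by the color of the sum of its letters, and take a monochromatic combinatorial line.

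For $i=1,\dots,s$ in turn, let $\Lambda_i$ and $L_i$ be given by Gallai's theorem for $q^{T_i}$ colors, where
$$T_i=|\Lambda_1|\cdots|\Lambda_{i-1}|\cdot|V|^{s-i}\cdot(L_1+\dots+L_{i-1}+s).$$
Set $Z=\Lambda_1+\dots+\Lambda_s$ and $L=\max_iL_i$.

Given $\chi$, we choose sets $z_i+w_iV\subset\Lambda_i$ in the reverse order $i=s,\dots,1$. At stage $i$, color $\lambda\in\Lambda_i$ by the table of values
$$\chi\Big(\sum_{h<i}\lambda_h+\lambda+\sum_{h>i}(z_h+w_hv_h),\ w\Big).$$
The table is indexed by all $\lambda_h\in\Lambda_h$ for $h<i$, all $v_h\in V$ for $h>i$, and all
$$w\in\{0\}\cup[L_1]\cup\dots\cup[L_{i-1}]\cup\{w_{i+1},\dots,w_s\}.$$
It has at most $T_i$ entries, so there is a monochromatic set $z_i+w_iV$ with $w_i\in[L_i]$.

Put $z_0=\sum_iz_i$ and $w_0=0$. For $h\in\{0,\dots,s\}$ with $h\ne i$, the value $\chi(z(v),w_h)$ appears in the table of $z_i+w_iv_i$, at a position which does not depend on $v_i$. It is therefore unchanged when $v_i$ is replaced by $0$. Doing this for each $i\neq h$ gives (4). $\square$

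*Proof of Theorem 3.* Fix a factorization $t$ of length $k$. The argument has four parts.

**1. A finite configuration near the boundary.** For each $I\subset[s]$ with $|I|\le r$ and each $i\in I$, linear independence gives a vector $v^I_i$ such that
$$\langle\ell_i,v^I_i\rangle=1,\qquad\langle\ell_h,v^I_i\rangle=0\quad\text{for }h\in I\setminus\{i\}.$$
Let $V$ consist of these vectors and $0$. Take $Z$ and $L$ from Lemma 5 with $q=2^{ks}$.

Choose $\nu_i\in\mathbb R^n$ with $\langle\nabla_xF(\theta_0,x_i),\nu_i\rangle=1$. For $\eta>0$ define
$$\theta(z)=\theta_0+\eta z,\qquad x_i(y)=x_i-\eta\,(y-\tfrac12)\,\nu_i .$$
For $z\in Z$ and $w\in\{0,\dots,L\}$, as $\eta\to0$,
$$F\big(\theta(z),\,x_i(\langle\ell_i,z\rangle+w)\big)=\eta\,(\tfrac12-w)+o(\eta). \tag{5}$$
There are finitely many triples $(i,z,w)$. Fix $\eta$ so small that all these points lie in $\Theta\times X$, and that (5) is positive for $w=0$ and negative for $w\ge1$.

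**2. The first step that sees the boundary.** Define $\chi=(\chi_1,\dots,\chi_s)$ by
$$\chi_i(z,w)=t_{\theta(z)}\big(x_i(\langle\ell_i,z\rangle+w)\big)\in\{0,1\}^k,$$
and obtain $z_0,w_1,\dots,w_s$ from Lemma 5. Put
$$\alpha_i=\chi_i(z_0,0),\qquad\beta_i=\chi_i(z_0,w_i),\qquad p_i=x_i(\langle\ell_i,z_0\rangle+w_i).$$
By part 1, the last coordinate of $\alpha_i$ is $1$ and that of $\beta_i$ is $0$. Let $j(i)$ be the first coordinate in which they differ.

**3. Shattering.** Suppose $|I|\le r$ and $j(i)=j$ for all $i\in I$. For $E\subset I$ let
$$z_E=z_0+\sum_{i\in E}w_iv_i^I .$$
If $i\in E$ then $\langle\ell_i,z_E\rangle=\langle\ell_i,z_0\rangle+w_i$, so $t_{\theta(z_E)}(p_i)=\chi_i(z_E,0)$. If $i\in I\setminus E$ then $\langle\ell_i,z_E\rangle=\langle\ell_i,z_0\rangle$, so $t_{\theta(z_E)}(p_i)=\chi_i(z_E,w_i)$. By (4),
$$t_{\theta(z_E)}(p_i)=\begin{cases}\alpha_i&\text{if } i\in E,\\ \beta_i&\text{if } i\in I\setminus E.\end{cases} \tag{6}$$
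The vectors $\alpha_i$ and $\beta_i$ agree before coordinate $j$ and differ at $j$. Hence the points $p_i$, $i\in I$, are distinct and are shattered by step $j$.

Let $s_j$ be the number of $i\in[s]$ with $j(i)=j$. We have shown that $d_j\ge\min(r,s_j)$. If every $d_j$ is less than $r$, then $s_j\le d_j$ for all $j$, and summing over $j$ proves (3).

**4. The risk.** Assume $s>k(r-1)$, so that some $s_j\ge r$ and (6) holds with $|I|=r$. We thicken the points $p_i$ to sets that are uniformly shattered in the sense of Fraser (2016).

The signs in part 1 persist if all points of the configuration in $X$ are translated by a common vector $u$ in a small ball. For each such $u$, parts 2 and 3 give data $(z_0,(w_i),(\alpha_i),(\beta_i),j,I)$, with $|I|=r$, for which (6) holds at the points $p_i+u$. There are finitely many possible data, and each is valid on a measurable set of $u$. Some choice is therefore valid on a set $U$ of positive Lebesgue measure. Then (6) holds throughout the sets $S_i=p_i+U$, $i\in I$, which are consequently disjoint.

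Let $m\ge r$. Let $\mu$ give mass $1/(m+1)$ to each of $r-1$ of these sets and the remaining mass to the last, uniformly within each set. Draw $E\subset I$ uniformly at random and take $\theta=\theta(z_E)$. The inputs $(x,t^{<j}_\theta(x))$ are independent of $E$, while the labels of the sets $S_i$ are independent fair bits. On a set containing no sample point, any algorithm errs with probability $1/2$. Thus
$$\rho_j(t,\mu,m)\ \ge\ \frac12\cdot\frac{r-1}{m+1}\Big(1-\frac1{m+1}\Big)^m\ \ge\ \frac{r-1}{6(m+1)}.$$
The same argument applies to shorter factorizations, so $R_k\ge(r-1)/6$. $\square$

For analytic families the hypothesis can be checked for all $s$ at once.

**Corollary 6.** *Let $F$ be real analytic. Let $\Sigma$ be a connected analytic hypersurface in $X$ on which $F(\theta_0,\cdot)=0$ and $\nabla_xF(\theta_0,\cdot)\ne0$. Suppose the vectors $\nabla_\theta F(\theta_0,x)$, $x\in\Sigma$, span a space of dimension $r\geq1$. Then $\operatorname{fdim}(\mathcal C)\ge r$, and $R_k\ge(r-1)/6$ for every $k$.*

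*Proof.* For a subspace of dimension less than $r$, the points of $\Sigma$ whose gradient lies in that subspace are contained in the zero set of a nonzero analytic function on $\Sigma$. Finitely many such sets cannot cover $\Sigma$. We can therefore choose $x_1,x_2,\dots\in\Sigma$ so that each new gradient avoids the span of every set of at most $r-1$ earlier ones. Apply Theorem 3 with $s=kr$. $\square$

### 3.2 With the marginal, every class factors

**Theorem 7.** *If $\mathcal C$ has VC dimension $d\ge1$, then $Q_{48d+1}\le1$. The factorizations achieving this have $d_j\le1$ for every step but the last, and the last step is learned without using any value of $f_\theta$.*

*Proof.* Fix a non-atomic $\mu$ and a measurable $U:X\to[0,1]$ which is uniformly distributed under $\mu$.

**1. Encoding the concept.** By Haussler (1995), a subset of $\mathcal C$ whose pairwise $L^1(\mu)$ distances exceed $\epsilon$ has at most $e(d+1)(2e/\epsilon)^d\le(32/\epsilon)^d$ elements. For $h\ge1$ put $\epsilon_h=2^{-13\cdot2^h}$. Then $\mathcal C$ has an $\epsilon_h$-cover with at most $2^{16d\cdot2^h}$ elements.

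Given $\theta$, write the index of a cover element within $\epsilon_h$ of $f_\theta$ as $2^h$ rows of $16d$ bits. Stack these blocks for $h=1,2,\dots$ to form an infinite array. Block $h$ ends at row $2^{h+1}-2$.

**2. The steps.** The first $32d$ steps are constant steps giving rows 1 and 2. They have risk zero for $m\ge1$.

For each column $l$, let $b_1,b_2,\dots$ be its entries from row 3 on, and set $a_l=\sum_i2b_i3^{-i}$. The next $16d$ steps are the thresholds $\mathbf 1[U(x)\le a_l]$. A learner who places the threshold at the largest positive example errs only if the test point is the largest positive point among all $m+1$. By symmetry its risk is at most $1/(m+1)$.

The last step is $f_\theta$.

**3. Learning the last step.** The values $U(x_1),\dots,U(x_m)$ cut $[0,1]$ into $m+1$ gaps. Let $\Delta$ be the largest gap length, and let $g\ge0$ be the integer with $3^{-g-1}\le\Delta<3^{-g}$. The intermediate labels locate each $a_l$ within a gap. Two numbers of the form $\sum_i2b_i3^{-i}$ which differ in one of $b_1,\dots,b_g$ are at least $3^{-g}$ apart. The learner can therefore read the first $g+2$ rows of the array.

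It outputs the cover element named by the last complete block $h$. Since block $h+1$ is incomplete, $2^{h+2}\ge g+5$. The error is thus at most
$$\epsilon_h\le2^{-13(g+5)/4}\le9^{-(g+5)}\le\Delta^2/2 .$$
Each gap has second moment $2/((m+1)(m+2))$, so $E\Delta^2\le2/(m+2)$. The risk is at most $1/(m+2)$. $\square$

Here the last step is easy only under the marginal for which the thresholds were designed. Theorem 3 shows that this dependence cannot be removed.

### 3.3 The number of steps on a finite domain

On a finite domain every class factors, since constant steps can name the concept. Let $K(N,d,d')$ be the least $k$ such that every class of VC dimension at most $d$ on $N$ points has a factorization of length $k$ with all $d_j\le d'$.

**Theorem 8.** *Fix $1\le d'<d$. As $N\to\infty$, we have $K(N,d,d')\to\infty$ and*
$$\Big(\frac{d-d'-1}{d'+1}-o(1)\Big)\log N\ \le\ K(N,d,d')\ \le\ \frac{8d}{d'}\log N+2 .$$
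*In particular, for $d'\le d/3$ and large $N$, $K(N,d,d')$ is within absolute constant factors of $(d/d')\log N$.*

*Proof.* **1. Upper bound.** We may take the concepts to be distinct, so by Sauer's lemma there are at most $N^d$. Let $k=\lceil8(d/d')\log N\rceil$. For $j\le k$ choose independent uniform vectors $a_j(\theta),b_j(x)\in\mathbb F_2^{d'}$, and put
$$t^j_\theta(x)=\langle a_j(\theta),b_j(x)\rangle\in\mathbb F_2 .$$
Each such step uses at most $2^{d'}$ functions, so its dimension is at most $d'$.

Two distinct parameters agree in step $j$ on a given set of $d'+1$ points with probability at most $2^{-d'}+2^{-d'-1}\le(3/4)^{d'}$. They agree there in all $k$ steps with probability at most $(3/4)^{8d\log N}<N^{-3d}$. There are at most $N^{2d+d'+1}\le N^{3d}$ choices of the two parameters and the set. So for some choice of the vectors, no such agreement occurs. Appending $f_\theta$ then gives a last step of dimension at most $d'$.

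**2. A large family of classes.** Let $b=\lceil\log^2N\rceil$ and choose a prime $q$ with $N/(3b)\le q\le N/b$. For large $N$ we have $q>b$. Identify part of $X$ with $[b]\times\mathbb F_q$. Each of the $M=q^d$ polynomials $\pi$ of degree less than $d$ defines a block
$$B_\pi=\{(i,\pi(i)):i\in[b]\}.$$
Distinct blocks share at most $d-1$ points.

Choose any subset of each $B_\pi$ and let $f_\pi$ be its indicator. There are $2^{bM}$ such indexed families. Each has VC dimension at most $d$, because shattering $d+1$ points requires two different concepts with $d$ positive points in common.

**3. Counting factorizations.** Let $k=K(N,d,d')$ and fix a corresponding factorization of each family. For each step $j$ and each set of $d'+1$ inputs in $X\times\{0,1\}^{j-1}$, record one labeling of these inputs that no $\pi$ realizes. One exists because $d_j\le d'$. The number of bits in this table is at most
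$$\sum_{j=1}^k(d'+1)\binom{2^{j-1}N}{d'+1}\le(2^kN)^{d'+1}.$$

Suppose we know the table and the restriction of $t^{<j}_\pi$ to $B_\pi$. The labelings of $B_\pi$ which avoid all recorded patterns form a class of VC dimension at most $d'$. This leaves at most $(b+1)^{d'}$ possibilities for $t^j_\pi$ on $B_\pi$. The restrictions of the last step to the blocks determine the family, so
$$bM\le(2^kN)^{d'+1}+Mkd'\log(b+1).$$
By part 1, $kd'\log(b+1)\le b-1$ for large $N$. Hence $q^d\le(2^kN)^{d'+1}$. Since $\log q=(1-o(1))\log N$, this is the stated lower bound. For $d'\le d/3$ we have $(d-d'-1)/(d'+1)\ge d/(6d')$.

**4. Divergence, including $d'=d-1$.** Consider the halfspaces of $\mathbb R^d$ lying above the graph of an affine function. They have VC dimension $d$ and satisfy Corollary 6 with $r=d$ (see Section 4). For each $k$, parts 1–3 of the proof of Theorem 3 use only a finite set of points, chosen independently of $t$. On that set the class has no factorization of length at most $k$ with all $d_j<d$. $\square$

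## 4 Applications and conclusion

Write $x=(\xi_1,\dots,\xi_n)$ and $\xi'=(\xi_1,\dots,\xi_{n-1})$, with $n\ge2$. We use the following standard fact (Wenocur and Dudley, 1981): if $g$ is a fixed function and $v$ ranges over an $r$-dimensional space of functions, the concepts $\mathbf 1[g+v\ge0]$ have VC dimension $r$.

**Linear and polynomial classifiers** The class $\mathbf 1[\xi_n\ge\langle a,\xi'\rangle+b]$ has VC dimension $n$. Its parameter gradients $-(\xi',1)$ span $\mathbb R^n$ along any boundary, so it is irreducible by Corollary 6. Together with Theorem 7 this gives
$$Q_{48n+1}\le1,\qquad\text{while}\qquad R_k\ge\frac{n-1}6\quad\text{for every }k .$$
In particular, halfspaces are not Boolean combinations of boundedly many concepts from classes of VC dimension less than $n$.

More generally, the classifiers $\mathbf 1[P\ge0]$ with $P$ a polynomial of degree at most $D\ge1$ have factorization dimension exactly $\binom{n+D}{D}-1$. For the upper bound, use constant steps to name a monomial with nonzero coefficient and the sign of that coefficient, or to report that $P=0$. After rescaling $P$, the last step has one parameter fewer. For the lower bound, take $P_0=\xi_n-\xi_1^D$. The only polynomials of degree at most $D$ vanishing on its zero set are its scalar multiples. The vectors of monomials along that set therefore span a hyperplane, and Corollary 6 applies.

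**Neural networks** Fix a fully connected ReLU architecture on $\mathbb R^n$, with biases and of any width and depth, and threshold its output. Each concept is a Boolean combination of a bounded number of halfspaces, one for each neuron and activation pattern. Constant steps name the Boolean formula, each halfspace is produced as above, and the last step has dimension zero. The class also contains all halfspaces. Its factorization dimension is thus exactly $n$, although the number of steps grows with the network.

Now take one hidden layer of $h$ tanh units. This class contains the family
$$F=\tanh\xi_n-c_0-\sum_{j=1}^{h-1}c_j\tanh(\langle a_j,\xi'\rangle+b_j).$$
Choose $\theta_0$ with $c_0=0$, $c_j=1/h$ and $\langle a_j,\xi'\rangle+b_j=\xi_1+j$. The boundary is an analytic graph over $\mathbb R^{n-1}$. Up to nonzero constants, the partial derivatives in the parameters are
$$1,\qquad\tanh(\xi_1+j),\qquad\operatorname{sech}^2(\xi_1+j),\qquad\xi_l\operatorname{sech}^2(\xi_1+j)\quad(l<n).$$

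These functions are linearly independent. To see this, continue a vanishing real combination to complex $\xi_1$. At $\xi_1=-j+\mathrm i\pi/2$ only the terms with index $j$ are singular. The real affine function multiplying $\operatorname{sech}^2(\xi_1+j)$ must vanish there, for all real $\xi_2,\dots,\xi_{n-1}$, to cancel the double pole. It is therefore zero. The simple pole then forces the coefficient of $\tanh(\xi_1+j)$ to vanish, and finally the constant vanishes too.

Corollary 6 now gives
$$\operatorname{fdim}\ \ge\ (h-1)(n+1)+1 .$$
So in the plane, ReLU networks of any size factor into steps of dimension 2, while $h$ tanh units force a step of dimension at least $3h-2$.

**Group-invariant features** In the invariance example of Fraser (2016), $X$ is a union of $s=n_1n_2$ sticks, each carrying a threshold. The group $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$ permutes the sticks and stretches them so that the thresholds match. Let the threshold on stick $i$ have height $\langle\ell_i,\theta\rangle$ above the midpoint, where $\theta$ lies near $0$ in $\mathbb R^r$, $r\le s$, and any $r$ of the $\ell_i$ are independent. We regard the sticks as disjoint open intervals of $\mathbb R$.

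A factorization with step dimensions at most $d_1,\dots,d_k$ then exists *if and only if* (3) holds. Necessity is Theorem 3. If some $d_j\ge r$, step $j$ can be $f_\theta$ itself, with earlier steps zero and later steps copies of it. If $\sum_jd_j\ge s$, let $t^j_\theta$ equal $f_\theta$ on the first $d_1+\dots+d_j$ sticks and zero elsewhere.

Thus any factorization into strictly easier steps has total dimension at least $n_1n_2$, however small $r$ is. For Fraser's original two-valued heights, (1) gives the same total up to a logarithm. The additive count $n_1+n_2$ in that paper relies on access to real-valued orbit projections and cannot be attained with binary intermediate labels when $n_1$ and $n_2$ are both large and comparable.

**Conclusion** Linear classifiers, and smoothly parametrized classifiers more generally, cannot be learned through finitely many tasks of dimension below that of their family of boundaries, if the tasks are chosen independently of the marginal. Adapting the tasks to a known non-atomic marginal removes the obstruction for every VC class. Three questions remain open. Our Ramsey argument gives only very slow growth in the number of steps needed for halfspaces on $N$ points, and we do not know the true rate. Theorem 8 does not determine the rate when $d'=d-1$. Finally, Theorem 7 assumes oracle knowledge of the marginal, and we do not know how much unlabeled data could replace it.

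## References

N. Alon, S. Hanneke, R. Holzman and S. Moran (2021). A theory of PAC learnability of partial concept classes. *FOCS*.

N. Alon, R. Livni, M. Malliaris and S. Moran (2019). Private PAC learning implies finite Littlestone dimension. *STOC*.

N. Alon, S. Moran and A. Yehudayoff (2016). Sign rank versus VC dimension. *COLT*.

N. Alon, J. Pach, R. Pinchasi, R. Radoičić and M. Sharir (2005). Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A* 111.

G. Benedek and A. Itai (1991). Learnability with respect to fixed distributions. *Theoret. Comput. Sci.* 86.

A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.

A. Chattopadhyay, S. Lovett and M. Vinyals (2019). Equality alone does not simulate randomness. *CCC*.

Y. Fang, L. Hambardzumyan, N. Harms and P. Hatami (2024). No complete problem for constant-cost randomized communication. *STOC*.

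M. Fraser (2016). Multi-step learning and underlying structure in statistical models. *NIPS*.

A. Hales and R. Jewett (1963). Regularity and positional games. *Trans. Amer. Math. Soc.* 106.

S. Hanneke, I. Mehalel and S. Moran (2026). Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013.

D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro (2025). A theory of learning with autoregressive chain of thought. *COLT*.

A. N. Kolmogorov (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114.

E. Malach (2024). Auto-regressive next-token predictors are universal learners. *ICML*.

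R. Rivest and R. Sloan (1994). A formal model of hierarchical concept learning. *Inform. and Comput.* 114.

N. Sauer (1972). On the density of families of sets. *J. Combin. Theory Ser. A* 13.

S. Shelah (1988). Primitive recursive bounds for van der Waerden numbers. *J. Amer. Math. Soc.* 1.

L. Valiant (1984). A theory of the learnable. *Comm. ACM* 27.

R. Wenocur and R. Dudley (1981). Some special Vapnik–Chervonenkis classes. *Discrete Math.* 33.

N. Wies, Y. Levine and A. Shashua (2023). Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*.
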